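# Learning Curves in Batch Reinforcement Learning: More Data Must Sometimes Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider batch reinforcement learning and ask whether a consistent algorithm can have an expected Bellman error that never increases with the sample size. In classification, hold-out model selection produces such algorithms. We prove that in reinforcement learning none exists, for any positive discount factor, and we determine how far the error must climb back. Let $\gamma$ be the discount factor and $\beta$ a lower bound on the action probabilities in the data. For every consistent algorithm there is a single fast-mixing problem on which, infinitely often, an error $L$ is followed by a larger one. The later error is asymptotically $L/(1-\gamma^2/\beta)$ if $\gamma^2<\beta$, of order $L\ln(1/L)$ if $\gamma^2=\beta$, and of order $L^{\ln\gamma^2/\ln\beta}$ if $\gamma^2>\beta$. We give an algorithm that matches all three bounds. We also discuss the cost of monotonicity in a parametric family, and the analogous question for the return of a learned policy.

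**Key words** Reinforcement learning, Bellman error, model selection, monotone learning, universal consistency, state aggregation

## 1 Introduction

A user who retrains an algorithm on a larger dataset would like the result to be no worse than before, at least on average. Standard algorithms do not guarantee this (Loog et al. 2019). The natural remedy is model selection: keep the old solution unless held-out data show that the new one is better.

In classification the remedy works. Devroye et al. (1996, Problem 6.16) conjectured that no universally consistent classifier has a nonincreasing expected error. Pestov (2022) refuted the conjecture, and Bousquet et al. (2022) showed that hold-out comparisons and a little added noise make any classifier monotone.

For batch reinforcement learning, Farahmand and Szepesvári (2011) proposed BErMin as the counterpart of hold-out selection. It scores each action-value function by an upper confidence bound on its Bellman error. The bound is built from a regression procedure that is assumed to certify its own accuracy. We show in Section 3 that such scores, if they vanished in the limit on every problem, would give a monotone algorithm.

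This raises the question studied here: *without the assumed certificate, can any consistent algorithm keep its Bellman error from going back up? If not, by how much must it go up?*

Earlier work does not settle this. The Bellman error cannot be learned through aliased states (Sutton and Barto 2018, Section 11.6), and minimizing it over a class can require a sample size that grows with the number of states (Duan et al. 2021). Misspecified linear methods suffer unavoidable approximation factors (Mou et al. 2023; Amortila et al. 2023). On the positive side, there are selection procedures that replace the certificate by other assumptions (Xie and Jiang 2021; Lee et al. 2022; Liu et al. 2025; van der Laan et al. 2026).

These results compare an algorithm with the best element of a class. A monotone algorithm competes only with its own past. It may learn as slowly as it likes, and it may spoil its early outputs on purpose. A lower bound must therefore first force it to be good, and then force it to be bad on the same problem.

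### 1.1 Results

Let $L_n$ be the expected squared Bellman error after $n$ transitions. Suppose that the data are stationary and that every action has probability at least $\beta$. Define $\kappa=\gamma/\sqrt\beta$, $\theta=\ln\gamma^2/\ln\beta$, and

$$
\varphi(L)=\begin{cases}L/(1-\kappa^2),&\kappa<1,\\ L\ln(e+1/L),&\kappa=1,\\ L^{\theta},&\kappa>1,\end{cases}\qquad \varphi(0)=0. \tag{1}
$$

Our main result (Theorem 2) says that $\varphi$ is the size of the unavoidable relapse. Every consistent algorithm has a problem on which $L_m\ge(c-o(1))\varphi(L_n)$ along infinitely many pairs $n<m$. One consistent algorithm has $L_m\le C\varphi(L_n)$ on all problems and for all $n<m$. When $\kappa<1$, both constants equal one.

With two equally likely actions, the ratio $L_m/L_n$ is thus unbounded as soon as $\gamma\ge1/\sqrt2$. For $\gamma=0.99$ the exponent is $\theta\approx0.029$.

The lower bound rests on a general tracing theorem (Theorem 1). If irrelevant coordinates are inserted into the state in the right places, every consistent algorithm passes through the successive solutions of state aggregation.

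We prove two further results. In a one-parameter family, requiring monotonicity on all problems degrades the rate from $n^{-1}$ to $n^{-1/2}$, up to a factor $\sqrt{\ln n}$ (Theorem 3). For the return of a learned policy, large relapses can be avoided when the data form a trajectory with logged action probabilities, and cannot be avoided when either feature is missing (Theorem 4).

## 2 Background

### 2.1 Markov Decision Processes

Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$ and a discount factor $0<\gamma<1$, and write $B=1/(1-\gamma)$. The state space is an uncountable standard Borel space, such as $[0,1]$. All such spaces are Borel isomorphic, so we may take

$$\mathcal X=\{0,1,2,\dots\}\times\{-1,1\}^{\mathbb N}.$$

For $x=(i,\omega_1,\omega_2,\dots)$ we call $i$ the *level* and the $\omega_l$ the *bits*. A *coin* is a uniform random sign, independent of everything else.

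A kernel $P(\cdot,\cdot|x,a)$ gives the law of the reward $R\in[-1,1]$ and the next state $Y$. The Bellman optimality operator is

$$(T^*Q)(x,a)=\mathbb E\big[R+\gamma\max_{a'}Q(Y,a')\,\big|\,x,a\big],$$

and $Q^*$ is its fixed point.

### 2.2 Offline Data and the Bellman Error

Fix $0<\beta\le1/|\mathcal A|$ and $\tau\ge12$.

**Definition 1** A *problem* $M$ consists of a kernel $P$, a behavior policy with $\pi_b(a|x)\ge\beta$ for all $x,a$, and a stationary distribution $\nu_{\mathcal X}$ of the resulting chain of states. We require

$$\Big(1+\sum_{t\ge1}\sqrt{d(t)}\Big)^2\le\tau,$$

where $d(t)\in[0,1]$ is the supremum of the total variation distance between the $t$-step laws from two initial states.

The last condition bounds the forgetting time used by Farahmand and Szepesvári. The data $\mathcal D_n$ are $n$ transitions $(X_t,A_t,R_t,Y_t)$ with $X_t\sim\nu_{\mathcal X}$ and $A_t\sim\pi_b(\cdot|X_t)$. They are either independent or form a trajectory, $X_{t+1}=Y_t$. Until Section 6, every statement holds for each of the two schemes.

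For a function $|f|\le1$ of one transition, the covariance at lag $t\ge1$ is at most $2d(t-1)$, where $d(0)=1$. Hence

$$\operatorname{Var}\Big[\frac1n\sum_{t\le n}f(X_t,A_t,R_t,Y_t)\Big]\le\frac{5\tau}{n}. \tag{2}$$

Let $\nu$ be the law of $(X_t,A_t)$ and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The Bellman error is $\mathrm{BE}(Q)=\|Q-T^*Q\|^2$. By Lemma 1 in the appendix,

$$\big|\sqrt{\mathrm{BE}(Q)}-\sqrt{\mathrm{BE}(Q')}\big|\le(1+\kappa)\|Q-Q'\|. \tag{3}$$

Adding a constant $c$ to $Q$ adds $(1-\gamma)c$ to $Q-T^*Q$. Thus, for a coin $\xi$ and $v\ge0$,

$$\mathbb E_\xi\,\mathrm{BE}(Q+\xi B\sqrt v)=\mathrm{BE}(Q)+v. \tag{4}$$

## 3 Problem Definition

**Definition 2** A *rule* is a sequence of measurable, possibly randomized maps from $\mathcal D_n$ to action-value functions $Q_n$, all bounded by one constant. It may depend on $\gamma,\beta,\tau$. Its *learning curve* on $M$ is $L_n(M)=\mathbb E_M\mathrm{BE}(Q_n)$. The rule is *consistent* if $L_n(M)\to0$ for every problem $M$. It is *monotone* if $L_n(M)$ is nonincreasing in $n$ for every problem $M$.

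The following observation links the question to BErMin. The statistic $U_n$ plays the role of its score.

**Proposition 1** *Let $\hat Q_n$ be a rule whose Bellman error is at most $\bar L$. Suppose that statistics $U_n\in(0,\bar L]$ satisfy, on every problem, $\mathbb P(\mathrm{BE}(\hat Q_n)>U_n)\le n^{-2}$ and $U_n\to0$ in probability. Then a consistent monotone rule exists.*

*Proof* Keep an incumbent pair $(Q'_n,U'_n)$, starting from $(\hat Q_1,U_1)$. Replace it by $(\hat Q_n,U_n)$ whenever $U_n\le U'_{n-1}/2$. Return $Q'_n$, shifted as in (4) with $v=U'_n+\bar L\sum_{m>n}m^{-2}$.

The quantity $\mathrm{BE}(Q'_n)+U'_n$ can increase at step $n$ only if the $n$th certificate fails, and then by at most $\bar L$. The decrease of the series pays for this in expectation, so the rule is monotone.

The sequence $U'_n$ is positive, nonincreasing and at most $2U_n$. Hence, almost surely, it tends to zero and replacements never stop. By the Borel–Cantelli lemma, eventually $\mathrm{BE}(Q'_n)\le U'_n$. Bounded convergence gives consistency. □

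Certificates are only one possible route to monotonicity. Our goal is to find the smallest function $\psi$ for which some consistent rule, of any design, guarantees $L_m\le\psi(L_n)$ for all $n<m$.

## 4 Algorithm

For $j\ge1$, let $\mathcal P_j$ be the finite partition of $\mathcal X$ by the value of $(\min(i,j),\omega_1,\dots,\omega_j)$. Let $\Pi_j$ be the conditional expectation under $\nu$ given the cell and the action. Let $\bar Q_j$ be the fixed point of $\Pi_jT^*$.

Its empirical version $\hat Q_j$ is the unique cellwise constant function with the following property. On each visited cell-action pair, it equals the average of $R_t+\gamma\max_a\hat Q_j(Y_t,a)$ over the visits. On unvisited pairs it is zero. Set $\hat Q_0=\bar Q_0=0$.

By Lemma 3 there are integers $0=N_0<N_1<\cdots$, independent of the problem, such that $\hat Q_j$ computed from $N_j$ transitions satisfies

$$\mathbb E\,|\mathrm{BE}(\hat Q_j)-\mathrm{BE}(\bar Q_j)|\le2^{-j}/3. \tag{5}$$

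**Algorithm 1** StagedAggregation($\mathcal D_n$)

1. Find $j$ with $N_j\le n<N_{j+1}$.
2. Compute $\hat Q_j$ from the first $N_j$ transitions.
3. Draw a coin $\xi$ and return $\hat Q_j+\xi B\,2^{-j/2}$.

Updating rarely, and paying for sampling error with decreasing noise, are devices taken from Bousquet et al. (2022). Here the noise leaves the greedy policy unchanged. The algorithm's purpose is to show that our lower bound is sharp, and we make no claim about its speed.

## 5 Theoretical Analysis

We begin with a general theorem that does not refer to the Bellman error. Call a problem *balanced* if, under $\nu_{\mathcal X}$, the bits are independent fair signs that are also independent of the level. Write $x^{(j)}=(i,\omega_1,\dots,\omega_j)$. We use two operations on a balanced problem $M$.

* The *truncation* $M_j$ generates a transition from $x$ as follows. It replaces the bits of $x$ beyond $j$ by coins, draws $(A,R,Y)$ as $M$ would from that state, and replaces the bits of $Y$ beyond $j$ by coins. This is the model seen by state aggregation on $x^{(j)}$.
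* For $J=(J_1<J_2<\cdots)$, the *padding* $M^J$ is a copy of $M$ that stores its $l$th bit in position $J_l$. It fills all other positions of each new state with coins.

We write $M_j^J$ for the padding of $M_j$. It depends on $J$ only through $J_1,\dots,J_j$.

Call $M$ *lumpable* if, for each $j$ and a transition with $X\sim\nu_{\mathcal X}$, the bits of $Y$ beyond $j$ are independent of $(X^{(j)},A,R,Y^{(j)})$. This is a form of the condition of Rogers and Pitman (1981). We need the following fact.

**(F)** *After the bits beyond $j$ are erased, the data have the same law under $M$ and $M_j$. Under $M_j$, the erased bits are coins.*

For independent transitions, (F) follows from the definitions. For a trajectory of a lumpable problem, it follows by induction. Suppose that the erased bits of $X_t$ are fair and independent of the unerased history. Then the unerased part of the next transition is distributed as in $M_j$, and lumpability restores the hypothesis at time $t+1$.

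**Theorem 1 (Tracing Theorem)** *Let $M$ be balanced and, in the case of trajectory data, lumpable. Let $O_n$ be the output of any randomized procedure applied to $\mathcal D_n$. For $j\ge0$, let $\ell_j^J$ be a bounded, nonnegative, measurable loss on outputs that depends on $J$ only through $J_1,\dots,J_j$. Assume that*

$$\lim_{n\to\infty}\mathbb E_{M_j^J}\,\ell_j^J(O_n)=0\quad\text{for all } j \text{ and } J.$$

*Then for any positive $\varepsilon_0,\varepsilon_1,\dots$ there are a sequence $J$ and sample sizes $n_0<n_1<\cdots$ such that*

$$\mathbb E_{M^J}\,\ell_j^J(O_{n_j})\le\varepsilon_j\quad\text{for all }j.$$

*Proof* We divide $\mathbb N$ into consecutive finite blocks $I_1,I_2,\dots$ and draw the $J_l$ independently and uniformly from $I_l$. Put $\alpha_j=2^{-j-3}\varepsilon_j$.

Blocks and sample sizes are chosen alternately. Given $I_1,\dots,I_j$, there are finitely many possible values of $(J_1,\dots,J_j)$. Choose $n_j$, larger than its predecessors, so that $\mathbb E_{M_j^J}\ell_j^J(O_{n_j})\le\alpha_j$ for all of them. Let $b_j$ bound all the corresponding losses. Then choose $I_{j+1}$ so large that

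$$b_h2^{n_h}|I_{j+1}|^{-1/2}\le2^{-j-1}\alpha_h\qquad(0\le h\le j). \tag{6}$$

Fix $j$ and $J_1,\dots,J_j$, and let $n=n_j$. For $l\ge j$, let $\mathbb P_l$ be the law of $\mathcal D_n$ under $M_l^J$, averaged over the remaining positions. Define $\mathbb P_\infty$ in the same way from $M^J$. Call the $k$th bits of the sampled states *column $k$*. A column has $2n$ entries for independent transitions and $n+1$ for a trajectory.

To compare $\mathbb P_l$ with $\mathbb P_{l-1}$, condition on $J_1,\dots,J_{l-1}$, on those columns, and on the levels, actions and rewards. By (F), these variables have the same law in both cases.

Under $\mathbb P_{l-1}$, all other columns are independent and uniform. Under $\mathbb P_l$ the same is true, except that column $J_l$ has some density $f\le4^n$ with respect to the uniform law. This density does not depend on the value of $J_l$. The conditional likelihood ratio is therefore

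$$\frac1{|I_l|}\sum_{k\in I_l}f(\text{column }k).$$

Under $\mathbb P_{l-1}$ this has mean one and variance at most $4^n/|I_l|$. Hence $\mathrm{TV}(\mathbb P_l,\mathbb P_{l-1})\le2^n|I_l|^{-1/2}$.

By (F), $\mathbb P_\infty$ and $\mathbb P_l$ agree on events that involve no column outside $I_1\cup\dots\cup I_l$. These $\sigma$-fields increase and generate the full $\sigma$-field, so

$$\mathrm{TV}(\mathbb P_\infty,\mathbb P_j)\le\sum_{l>j}2^n|I_l|^{-1/2}.$$

With (6), the average over $J$ of $\mathbb E_{M^J}\ell_j^J(O_{n_j})$ is at most $2\alpha_j$. By Markov's inequality, the $j$th conclusion fails with probability at most $2^{-j-2}$. These probabilities sum to $1/2$, so some $J$ satisfies all the conclusions. □

The mixture bound is the usual second-moment argument. Randomizing infinitely many scales to obtain a single distribution is familiar from slow-rate theorems (Devroye et al. 1996, Chapter 7).

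### 5.1 Proof of the Main Result

**Theorem 2 (Optimal Relapse of the Bellman Error)** *Let $\varphi$ be given by (1). There are constants $c,C>0$, depending only on $\gamma$ and $\beta$, with $c=C=1$ if $\kappa<1$, such that the following hold.*

*(A) Algorithm 1 is consistent, and $L_m(M)\le C\varphi(L_n(M))$ for every problem $M$ and all $n<m$.*

*(B) For every consistent rule there are a problem $M$ and sample sizes $n_1<m_1<n_2<m_2<\cdots$ such that $L_{n_k}(M)>0$ and*

$$\liminf_{k\to\infty}\frac{L_{m_k}(M)}{\varphi(L_{n_k}(M))}\ge c.$$

*In particular, every consistent rule has a learning curve that increases infinitely often.*

The idea behind (B) is simplest when $\kappa>1$. One action climbs a ladder and the others reset it, so level $H$ has mass of order $\beta^H$. This is the familiar difficulty of passively collected data (Xiao et al. 2022).

A hidden sign at level 0 is written into a bit, copied up the ladder, and paid as a reward at level $H$. A learner that has not found the bit errs only at level $H$, which costs about $\beta^H$. A learner that has found it is correct on levels $1,\dots,H$, but cannot yet predict the bit from level 0. Its residual has moved to a set of constant mass, where it costs about $\gamma^{2H}=(\beta^H)^\theta$. Theorem 1 forces every consistent rule through both stages.

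*Proof of (A)* Put $e_j=\mathrm{BE}(\bar Q_j)$. By (4) and (5), throughout stage $j$ we have

$$L_n=e_j+\delta_j,\qquad \tfrac23\,2^{-j}\le\delta_j\le\tfrac43\,2^{-j}.$$

In particular, $\delta_j$ is nonincreasing.

Let $m>n$ lie in stage $j'\ge j$. Since $\bar Q_j$ is constant on the cells of $\mathcal P_{j'}$, Lemma 2 gives $L_m\le C_0\varphi(e_j)+\delta_j$. If $\kappa<1$, then $C_0=1$ and the right side is at most $L_n/(1-\kappa^2)$. Otherwise it is at most $C_0\varphi(L_n)+L_n\le C\varphi(L_n)$, because $\varphi$ is increasing and $L_n\le4B^2+2$.

Martingale convergence gives $\|\Pi_jQ^*-Q^*\|\to0$. By Lemma 2 and (3), $e_j\le C_0\varphi(\mathrm{BE}(\Pi_jQ^*))\to0$. This proves consistency. □

*Proof of (B)* We construct a problem whose truncations relapse, and then apply Theorem 1.

*Step 1: the problem.* Let $H_k=4^k$ for $k\ge1$. Step 3 will specify numbers $\eta_{k,i},\lambda_{k,i},\rho_{k,i}\in[0,1]$ with these properties:

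* $\eta_{k,i}+\lambda_{k,i}\le1$, and both terms vanish for $i>2H_k$;
* at each level $i$, at most one $\eta_{k,i}$ is nonzero;
* $\rho_{k,i}$ is a multiple of $1/H_k$.

Divide the bits into consecutive groups, the $k$th of size $2+\log_2H_k$. Let $s_k$ be the first bit of group $k$. Use the level $i$ and the remaining bits of the group to define a sign $\zeta_k$ whose mean is $\rho_{k,i}$ when those bits are fair. Put $\sigma_k=s_k\zeta_k$.

The behavior policy takes action $a_1$ with probability $\beta$ and divides the remaining probability equally. Any action other than $a_1$ pays $-1$ and moves to level 0, with coins as bits.

Action $a_1$ moves from level $i$ to level $i+1$ and pays $(1-\gamma)r$, where $r$ is a sign. The joint law of $r$ and the next state's bits $s'_k$ is given, for all sufficiently large $K$, by

$$\mathbb P(r,s'_1,\dots,s'_K\mid x,a_1)=2^{-K-1}\prod_{k\le K}\big[1+\sigma_k(\eta_{k,i}\,r+\lambda_{k,i}\,s'_k)\big]. \tag{7}$$

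All other bits of the next state are coins. The listed properties make (7) a consistent family of probability distributions, with

$$\mathbb E[r\mid x,a_1]=\sum_k\eta_{k,i}\sigma_k,\qquad \mathbb E[s'_k\mid x,a_1]=\lambda_{k,i}\sigma_k. \tag{8}$$

Let $\nu_{\mathcal X}$ give mass $(1-\beta)\beta^i$ to level $i$, with fair independent bits. Given $X^{(j)}$, the signs $\sigma_k$ of the groups that lie entirely beyond $j$ are fair and independent of each other and of the other groups. Averaging over them turns their factors in (7) into 1. This proves lumpability, and the case $j=0$ shows that $\nu_{\mathcal X}$ is stationary.

The resets give $d(t)\le\beta^t\le2^{-t}$, and $(1-2^{-1/2})^{-2}<12$. So this construction, which we call $M$, is a problem. The same argument covers all its truncations and paddings.

*Step 2: solving two truncations.* Define $z_{l,i}=0$ for $i>2H_l$, and otherwise

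$$z_{l,i}=\eta_{l,i}+\gamma\lambda_{l,i}\,\rho_{l,i+1}\,z_{l,i+1}.$$

Since $z_{l,i}\le\sum_{t\ge0}\gamma^t\eta_{l,i+t}$, we have $\sum_lz_{l,i}\le B$.

Let $j_k$ be the number of bits before group $k$, and let $j\in\{j_k,j_k+1\}$. Call group $l$ *visible* if $s_l$ is among the first $j$ bits. Put $\bar\sigma_l=\mathbb E[\sigma_l\mid x^{(j)}]$. This equals $\sigma_l$ for $l<k$, equals $\rho_{k,i}s_k$ for $l=k$ if that group is visible, and is zero otherwise. Define

$$F_j(x,a_1)=(1-\gamma)\sum_lz_{l,i}\bar\sigma_l,\qquad F_j(x,a)=-1\quad(a\ne a_1).$$

Since $|F_j(x,a_1)|\le1$, action $a_1$ is greedy. Its value has mean zero after a reset, so $T^*F_j=-1$ at the other actions.

For a visible group, (8) gives $\mathbb E[\bar\sigma_l(Y)\mid x,a_1]=\rho_{l,i+1}\lambda_{l,i}\sigma_l$. Hence, in $M$,

$$(T^*F_j)(x,a_1)=(1-\gamma)\Big[\sum_{l\text{ visible}}z_{l,i}\sigma_l+\sum_{l\text{ not visible}}\eta_{l,i}\sigma_l\Big].$$

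Averaging over the bits beyond $j$ returns $F_j$. Thus $F_j$ is the optimal action-value function of $M_j$.

Different groups make orthogonal contributions to the residual. The Bellman errors in $M$ are therefore

$$\mathrm{BE}(F_{j_k})=u_k+\sum_{l>k}u_l,\qquad \mathrm{BE}(F_{j_k+1})=v_k+\sum_{l>k}u_l, \tag{9}$$

where, with $c_1=(1-\gamma)^2\beta(1-\beta)$,

$$u_k=c_1\sum_i\beta^i\eta_{k,i}^2,\qquad v_k=c_1\sum_i\beta^i(1-\rho_{k,i}^2)z_{k,i}^2.$$

*Step 3: the parameters.* Write $H=H_k$. Values of $\eta$ and $\lambda$ that are not specified are zero.

If $\kappa>1$, take $\eta_{k,H}=1$ and $\lambda_{k,i}=1$ for $i<H$. Take $\rho_{k,0}=0$ and $\rho_{k,i}=1$ for $i\ge1$. Then

$$u_k=c_1\beta^H,\qquad v_k=c_1\gamma^{2H}=c_1^{1-\theta}u_k^\theta.$$

If $\kappa\le1$, take $\rho_{k,i}=\rho=\lfloor\kappa(H-1)\rfloor/H$ for all $i$. For $H<i\le2H$, take

$$\eta_{k,i}=\beta^{(2H-i)/2}/H,\qquad\lambda_{k,i}=1-1/H.$$

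With $q=\kappa\rho(1-1/H)$, the recursion gives $z_{k,i}=\eta_{k,i}(1-q^{2H-i+1})/(1-q)$ on these levels, and zero elsewhere. Therefore

$$u_k=\frac{c_1\beta^{2H}}H,\qquad\frac{v_k}{u_k}=\frac{1-\rho^2}{(1-q)^2}\cdot\frac1H\sum_{t=1}^H(1-q^t)^2.$$

If $\kappa<1$, then $\rho\to\kappa$ and $q\to\kappa^2$, so the ratio tends to $1/(1-\kappa^2)$.

If $\kappa=1$, then $q=\rho^2=(1-1/H)^2$. Thus $1-q\le2/H$, and $q^t\le e^{-1}$ for $t\ge H/2$. The ratio is at least $(1-e^{-1})^2H/4$, while $\ln(e+1/u_k)\sim2H\ln(1/\beta)$.

In all three cases, $\sum_{l>k}u_l=o(u_k)$ and $\liminf_k v_k/\varphi(u_k)\ge c$, with $c=1$ when $\kappa<1$.

*Step 4: tracing.* Let $F_j^J$ be the optimal action-value function of $M_j^J$, and put $\ell_j^J(Q)=\|Q-F_j^J\|^2$. The rule is bounded and consistent on $M_j^J$, so Lemma 1 verifies the hypothesis of Theorem 1. Apply that theorem with $\varepsilon_j=u_k/k$ for $j\in\{j_k,j_k+1\}$, and $\varepsilon_j=1$ otherwise.

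Padding preserves the Bellman errors (9). By (3) and Minkowski's inequality, at the sample size attached to each such $j$,

$$\big|\sqrt{L_n(M^J)}-\sqrt{\mathrm{BE}(F_j)}\big|\le(1+\kappa)\sqrt{u_k/k}.$$

Rename the sample sizes attached to $j_k$ and $j_k+1$ as $n_k$ and $m_k$. Then $L_{n_k}(M^J)\sim u_k$ and $L_{m_k}(M^J)\sim v_k$, so Step 3 proves the claim for $M^J$. □

*Remark 1* All problems in this proof share the same $\nu$ and $\pi_b$, so revealing these to the rule does not help. Consistency is used only on problems that depend on the level and finitely many bits.

*Remark 2* Part (B) covers every consistent rule built on BErMin, whatever its candidates and regression procedure. It does not contradict the oracle inequality for BErMin, which assumes a certificate.

### 5.2 The Price of Monotonicity

One might keep monotonicity on all problems and ask for convergence only on a small family. Even this is expensive.

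For $|p|\le1/4$, let $G_p$ be the following problem. Every next state has level 0 and coins as bits, and $\pi_b$ is uniform. The reward is a sign with mean

$$r_p(x,a)=p\,\mathbb I\{\omega_1=1,\ a=a_1\}.$$

Its optimal action-value function is $Q_p^*=r_p+\gamma Bp_+/2$, where $p_+=\max(p,0)$.

**Theorem 3** *Some rule has $\sup_pL_n(G_p)=O(1/n)$, and some monotone rule has $\sup_pL_n(G_p)=O(1/\sqrt n)$. There is $c'=c'(\gamma,|\mathcal A|)>0$ such that every monotone rule with $L_n(G_p)\to0$ for all $p$ satisfies*

$$\sup_pL_n(G_p)\ge\frac{c'}{\sqrt{n\ln n}}\quad\text{for all sufficiently large }n.$$

The proof shows that monotonicity bounds the bias by the *squared* error. It then uses polynomial approximation of $|p|$, an idea from the estimation of nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011).

*Proof* Put $Z_t=R_t\,\mathbb I\{\omega_1(X_t)=1,A_t=a_1\}$.

*Upper bounds.* For $4^j\le n<4^{j+1}$, let $\hat p$ be the average of $2|\mathcal A|Z_t$ over $t\le4^j$, clipped to $[-1/4,1/4]$. Let $\bar p$ be $2|\mathcal A|\,\mathbb EZ_1$, clipped in the same way. By (2), $\mathbb E(\hat p-\bar p)^2=O(4^{-j})$ uniformly over all problems. On $G_p$ we have $\bar p=p$, so $Q^*_{\hat p}$ has error $O(1/n)$.

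The map $p\mapsto Q_p^*$ is Lipschitz in the supremum norm. So there is a constant $C_1$ such that, on every problem,

$$|\mathbb E\,\mathrm{BE}(Q^*_{\hat p})-\mathrm{BE}(Q^*_{\bar p})|\le C_12^{-j}.$$

Apply (4) with $v=3C_12^{-j}$. The learning curve then exceeds the constant $\mathrm{BE}(Q^*_{\bar p})$ by an amount between $2C_12^{-j}$ and $4C_12^{-j}$. The resulting rule is monotone and has the stated rate.

*Monotonicity bounds the bias.* Define

$$D(Q)=\int\omega_1\max_aQ(x,a)\,d\nu_{\mathcal X}(x),\qquad E_n=D(Q_n)-p_+/2.$$

In $G_p$, the function $T^*Q-r_p$ is constant. So $Q$ equals $r_p$ plus a constant plus its Bellman residual, and the Cauchy–Schwarz inequality gives

$$\mathbb E_pE_n^2\le|\mathcal A|\,L_n(G_p). \tag{10}$$

For $|w|\le1/4$ and $k\ge2$, let $G_{p,w,k}$ be the modification of $G_p$ in which the reward $r$ and the next first bit $\omega'_1$ have joint probability

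$$\tfrac14\big[1+r_p(x,a)\,r+\omega_k(wr+\omega'_1/2)\big].$$

This is a problem with the same $\nu$ and with $d(2)=0$. Its Bellman operator is that of $G_p$ plus $\omega_k(w+\gamma D(Q)/2)$. If $g$ is the residual of $Q$ in $G_p$, its Bellman error in the modified problem is therefore

$$\|g\|^2+(w+\gamma D(Q)/2)^2-2(w+\gamma D(Q)/2)\langle g,\omega_k\rangle_\nu. \tag{11}$$

The law of $\mathcal D_n$ under $G_{p,w,k}$ has density at most $2^n$ with respect to its law under $G_p$. The two laws agree once column $k$ is erased. Any bounded statistic can be approximated in $L^1$ under $G_p$ by one that depends on finitely many columns. Hence its expectation under $G_{p,w,k}$ tends, as $k\to\infty$, to its expectation under $G_p$.

The last term of (11) tends to zero for each $Q$, by Bessel's inequality. Its expectation does too, by the density bound and dominated convergence. Thus

$$\lim_{k\to\infty}L_n(G_{p,w,k})=L_n(G_p)+\mathbb E_p\big(w+\gamma p_+/4+\gamma E_n/2\big)^2.$$

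For a monotone rule, this expression is nonincreasing in $n$. By (10) it tends to $(w+\gamma p_+/4)^2$, so it never falls below that value. Taking $w=\pm1/8-\gamma p_+/4$, expanding the square and using (10) gives

$$|\mathbb E_pE_n|\le\frac8\gamma\Big(1+\frac{|\mathcal A|}4\Big)L_n(G_p). \tag{12}$$

*The bias cannot be small.* Let $b$ bound the outputs of the rule. We have

$$\mathbb E_pD(Q_n)=\mathbb E_0\Big[D(Q_n)\prod_{t\le n}(1+pZ_t)\Big].$$

Under $G_0$ the $Z_t$ are independent, centered and bounded by one. By Cauchy–Schwarz, the coefficient of $p^l$ is at most $b\binom nl^{1/2}\le b(en/l)^{l/2}$ in absolute value.

Let $h=\lceil\ln n\rceil$ and $\delta=e^{-3/2}\sqrt{h/n}\le1/4$. For $|p|\le\delta$, the terms of degree above $h$ contribute at most $b\sum_{l>h}e^{-l}\le b/n$.

Bernstein (1914) proved that, for an absolute constant $c_0>0$, every polynomial of degree at most $h$ differs from $|x|$ by at least $c_0/h$ somewhere on $[-1,1]$. Since $p_+/2=(p+|p|)/4$, it follows that

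$$\sup_{|p|\le\delta}|\mathbb E_pE_n|\ge\frac{c_0\delta}{4h}-\frac bn.$$

Together with (12), this proves the lower bound. □

## 6 Discussion

The Bellman error is a proxy for the quality of a policy, so we now ask whether relapses disappear when the return is used directly. The answer depends on how the data were recorded.

A *policy rule* maps the data to a deterministic policy $\pi_n$, possibly using randomization. Let $V^\pi$ and $V^*$ be the usual value functions, and define

$$\mathrm{Reg}(\pi)=\int(V^*-V^\pi)\,d\nu_{\mathcal X},\qquad \mathrm{Reg}_n=\mathbb E\,\mathrm{Reg}(\pi_n).$$

The rule is consistent if $\mathrm{Reg}_n\to0$ on every problem. We say that *propensities are logged* if the rule also receives the numbers $\pi_b(A_t|X_t)$. Their importance for uniform inference goes back to Robins and Ritov (1997).

**Theorem 4** *Let $\mathcal A=\{-1,1\}$, $\beta\le1/4$ and $\varepsilon>0$.*

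*(A) Suppose that the transitions are independent, or that propensities are not logged. Then every consistent policy rule has a problem and sample sizes $n<m$ with*

$$\mathrm{Reg}_n\le\varepsilon,\qquad\mathrm{Reg}_m\ge\frac{\gamma}{8(1-\gamma)}-\varepsilon.$$

*(B) For a trajectory with logged propensities, some consistent policy rule has $\mathrm{Reg}_m\le\mathrm{Reg}_n+\varepsilon$ on every problem and for all $n<m$.*

*Proof* Starting from $\nu_{\mathcal X}$, the state distribution after $t$ steps of any policy is at most $\beta^{-t}\nu_{\mathcal X}$. Coupling two policies until they first disagree gives

$$|\mathrm{Reg}(\pi)-\mathrm{Reg}(\pi')|\le2B\sum_{t\ge0}\gamma^t\min\{1,\beta^{-t}\nu_{\mathcal X}(\pi\ne\pi')\}. \tag{13}$$

(A) We exhibit a balanced problem $M$ for each case. Its truncations $M_0$ and $M_1$ will have unique optimal policies with positive action gaps. The first policy will be optimal in $M$, and the second will have regret at least $\gamma B/8$.

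This suffices. For $j=0,1$, let $\ell_j^J$ be the $\nu_{\mathcal X}$-probability of disagreeing with the optimal policy of $M_j^J$. For $j\ge2$, let it be zero. Consistency and the action gaps verify the hypothesis of Theorem 1, and (13) converts its conclusion into the claim. In both examples, all next states have level 0.

*Independent transitions.* Let $\pi_b$ be uniform, so that propensities carry no information. Put $s=\omega_1$. Let $\sigma=-s$ if $\omega_2=\omega_3=-1$, and $\sigma=s$ otherwise. The reward is $\sigma/2-\gamma a/16$.

To generate the next state, draw a coin $\sigma'$ and set $s'$ equal to $\sigma'$ or to $a$, with equal probabilities. Draw the bits uniformly given $(s',\sigma')$. Averaged over the action, $s'$ is fair and agrees with $\sigma'$ with conditional probability $3/4$. So the next bits are uniform, and $d(1)=0$.

In $M$, actions do not affect future values of $\sigma$. Thus $a=-1$ is optimal, as it is in $M_0$. In $M_1$, the mean reward is $s/4-\gamma a/16$ and $\mathbb E[s'\mid a]=a/2$. The optimal action-value function of $M_1$ is then $s/4+\gamma a/16$ plus a constant. Its policy is $a=1$, whose regret in $M$ is $\gamma B/8$.

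*Propensities not logged.* Let all bits of the next state be coins, which makes the problem lumpable. Take $\pi_b(a|x)=1/2+a\omega_2/4$ and the reward $\omega_1\omega_2/2-a/8$.

In both $M$ and $M_0$, the optimal action is $-1$. In $M_1$ the mean reward is $a(\omega_1/4-1/8)$, because $\mathbb E[\omega_2\mid\omega_1,a]=a/2$. Its optimal policy is $a=\omega_1$, whose regret in $M$ is $B/8$.

(B) Let $\mathcal C_j$ be the finite class of policies that are constant on the cells of $\mathcal P_j$, and let $\Delta_j$ be the smallest regret in it. These classes are nested and approximate every policy in $\nu_{\mathcal X}$-probability. By (13), $\Delta_j\downarrow0$.

For a window of length $h$ that starts at time $s$, consider the importance sampling statistic

$$\sum_{t=0}^{h-1}\gamma^tR_{s+t}\prod_{u=0}^t\frac{\mathbb I\{A_{s+u}=\pi(X_{s+u})\}}{\pi_b(A_{s+u}|X_{s+u})}.$$

It is bounded by $B\beta^{-h}$, and its mean is within $B\gamma^h$ of the return of $\pi$. As in (2), the variance of its average over $s$ tends to zero uniformly over problems.

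Consequently there are increasing sample sizes $N'_j$, independent of the problem, at which the empirically best member of $\mathcal C_j$ has expected regret in $[\Delta_j,\Delta_j+\varepsilon/j]$. Return that policy for $N'_j\le n<N'_{j+1}$, and a constant policy for $n<N'_1$. This rule has both required properties. □

## 7 Conclusion

The conjecture of Devroye, Györfi and Lugosi is false in classification, but its analogue for the Bellman error is true. A consistent algorithm must eventually act on the structure it can see, and doing so can move its residual to states that carry more weight. The unavoidable relapse is a constant factor when $\gamma^2<\beta$ and a change of exponent when $\gamma^2>\beta$.

Theorem 2 gives the exact constant only for $\kappa<1$. For $\kappa\ge1$ it is sharp up to factors depending on $\gamma$ and $\beta$. Theorem 3 leaves a gap of $\sqrt{\ln n}$. The hard problems depend on the rule and use an uncountable state space, so the results do not say how common relapses are in practice.

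## Appendix

### A Stability of the Bellman Equation

Functions are identified when they agree $\nu$-almost everywhere.

**Lemma 1** *Let $\Pi$ be the identity or one of the $\Pi_j$, and let $S=\Pi T^*$. On bounded functions, $S$ is $\kappa$-Lipschitz in $L^2(\nu)$ and a $\gamma$-contraction in $L^\infty(\nu)$. Its fixed point $\bar Q$ satisfies $|\bar Q|\le B$ and, for every integer $h\ge1$,*

$$\|Q-\bar Q\|\le\|Q-SQ\|\sum_{t=0}^{h-1}\kappa^t+\gamma^h\|Q-\bar Q\|_\infty.$$

*In particular, for uniformly bounded $Q$, the distance $\|Q-\bar Q\|$ tends to zero with $\|Q-SQ\|$, uniformly over problems.*

*Proof* By Jensen's inequality, stationarity and $\pi_b\ge\beta$,

$$\|T^*Q-T^*Q'\|^2\le\gamma^2\int\max_a(Q-Q')^2(y,a)\,d\nu_{\mathcal X}(y)\le\kappa^2\|Q-Q'\|^2.$$

Thus $T^*$ respects null sets, and its usual contraction property holds in $L^\infty(\nu)$. The map $\Pi$ increases neither norm, and $S$ preserves the set $\{|Q|\le B\}$. Finally, apply the triangle inequality along $Q,SQ,\dots,S^hQ,\bar Q$. □

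The condition $\kappa<1$ is a standard sufficient condition for contraction in $L^2(\nu)$. A version of it appears, for example, in van der Laan et al. (2026).

### B The Bellman Error of an Aggregated Fixed Point

For $\kappa<1$, the next lemma is a residual form of the Pythagorean bound of Tsitsiklis and Van Roy (1999).

**Lemma 2** *There is $C_0=C_0(\gamma,\beta)$, equal to one if $\kappa<1$, such that $\mathrm{BE}(\bar Q_j)\le C_0\varphi(\mathrm{BE}(Q))$ whenever $|Q|\le B$ and $\Pi_jQ=Q$.*

*Proof* Drop the index $j$. Put $g=Q-T^*Q$ and $W=T^*\bar Q-T^*Q$, and write

$$L=\|g\|^2,\quad u=\|\Pi g\|,\quad y=\|\bar Q-Q\|,\quad w=\|(I-\Pi)W\|.$$

The fixed-point equation gives

$$\Pi W=\bar Q-Q+\Pi g,\qquad\bar Q-T^*\bar Q=(I-\Pi)(g-W).$$

Since $\|W\|\le\kappa y$, it follows that

$$\mathrm{BE}(\bar Q)\le\big(\sqrt{L-u^2}+w\big)^2,\qquad w^2\le\kappa^2y^2-(y-u)^2. \tag{14}$$

If $\kappa<1$, maximizing over $y$ gives $w^2\le\kappa^2u^2/(1-\kappa^2)$. By Cauchy–Schwarz, $\mathrm{BE}(\bar Q)\le L/(1-\kappa^2)$.

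Now let $\kappa\ge1$. If $L=0$, then $Q=\bar Q$. If $L\ge1$, use $\mathrm{BE}(\bar Q)\le4B^2$. Otherwise choose $h\ge1$ with $\beta^h\le L<\beta^{h-1}$. Then

$$\gamma^h\le L^{\theta/2},\qquad \sqrt L\,\kappa^{h-1}\le\gamma^{h-1}.$$

Note also that $\|Q-\Pi T^*Q\|=u\le\sqrt L$.

For $\kappa=1$ we have $\theta=1$, and Lemma 1 gives $y\le(h+2B)\sqrt L$. By (14), $w^2\le2uy\le2(h+2B)L$, where $h\le1+\ln(1/L)/\ln(1/\beta)$.

For $\kappa>1$, Lemma 1 gives

$$y\le\Big(\frac{\kappa}{\gamma(\kappa-1)}+2B\Big)L^{\theta/2},$$

and (14) gives $w\le\kappa y$. In both cases, $\mathrm{BE}(\bar Q)\le2L+2w^2$ completes the proof. □

### C Estimating an Aggregated Fixed Point

**Lemma 3** *For fixed $j$, let $\hat Q_j$ be computed from $n$ transitions. Then*

$$\lim_{n\to\infty}\sup_M\mathbb E_M|\mathrm{BE}(\hat Q_j)-\mathrm{BE}(\bar Q_j)|=0.$$

*Proof* We have $|\hat Q_j|\le B$. Let $g=\hat Q_j-\Pi_jT^*\hat Q_j$. For a cell $\Gamma$ and an action $a$, the number $\nu(\Gamma\times\{a\})\,g(\Gamma,a)$ is the mean, over a fresh transition, of

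$$\mathbb I\{X\in\Gamma,A=a\}\big(\hat Q_j(\Gamma,a)-R-\gamma\max_{a'}\hat Q_j(Y,a')\big).$$

The empirical mean of this expression is zero by the definition of $\hat Q_j$. The expression is a linear combination, with coefficients bounded by $2B$, of the finitely many fixed functions $\mathbb I\{X\in\Gamma,A=a,Y\in\Gamma'\}$ and $R\,\mathbb I\{X\in\Gamma,A=a\}$.

By (2), $\mathbb E\|g\|_{L^1(\nu)}=O(n^{-1/2})$ uniformly over problems. Since $|g|\le2B$, the same bound holds for $\mathbb E\|g\|^2$. Lemma 1 and (3) finish the proof. □

## References

Amortila, P., N. Jiang, and C. Szepesvári: 2023, 'The optimal approximation factors in misspecified off-policy value function estimation'. In: *ICML*.

Bernstein, S.: 1914, 'Sur la meilleure approximation de |x| par des polynomes de degrés donnés'. *Acta Mathematica* **37**.

Bousquet, O., A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer: 2022, 'Monotone learning'. In: *COLT*.

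Cai, T. T. and M. G. Low: 2011, 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional'. *Annals of Statistics* **39**.

Devroye, L., L. Györfi, and G. Lugosi: 1996, *A Probabilistic Theory of Pattern Recognition*. Springer.

Duan, Y., C. Jin, and Z. Li: 2021, 'Risk bounds and Rademacher complexity in batch reinforcement learning'. In: *ICML*.

Farahmand, A.-m. and C. Szepesvári: 2011, 'Model selection in reinforcement learning'. *Machine Learning* **85**.

Lee, J. N., G. Tucker, O. Nachum, B. Dai, and E. Brunskill: 2022, 'Oracle inequalities for model selection in offline reinforcement learning'. In: *NeurIPS*.

Lepski, O., A. Nemirovski, and V. Spokoiny: 1999, 'On estimation of the $L_r$ norm of a regression function'. *Probability Theory and Related Fields* **113**.

Liu, P., L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang: 2025, 'Model selection for off-policy evaluation: new algorithms and experimental protocol'. In: *NeurIPS*.

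Loog, M., T. Viering, and A. Mey: 2019, 'Minimizers of the empirical risk and risk monotonicity'. In: *NeurIPS*.

Mou, W., A. Pananjady, and M. J. Wainwright: 2023, 'Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation'. *Mathematics of Operations Research* **48**.

Pestov, V.: 2022, 'A universally consistent learning rule with a universally monotone error'. *Journal of Machine Learning Research* **23**.

Robins, J. M. and Y. Ritov: 1997, 'Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models'. *Statistics in Medicine* **16**.

Rogers, L. C. G. and J. W. Pitman: 1981, 'Markov functions'. *Annals of Probability* **9**.

Sutton, R. S. and A. G. Barto: 2018, *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press.

Tsitsiklis, J. N. and B. Van Roy: 1999, 'Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives'. *IEEE Transactions on Automatic Control* **44**.

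van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model selection for off-policy evaluation via Bellman tournaments'. arXiv:2610.35748.

Xiao, C., I. Lee, B. Dai, D. Schuurmans, and C. Szepesvári: 2022, 'The curse of passive data collection in batch reinforcement learning'. In: *AISTATS*.

Xie, T. and N. Jiang: 2021, 'Batch value-function approximation with only realizability'. In: *ICML*.
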